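# k-Sample inference via Multimarginal Optimal Transport for any number of samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the empirical Multimarginal Optimal Transport ($MOT$) value of $k$ measures on a finite subset of $\mathbb R^d$, each observed through at least $n$ data points. Its limit law is known when $k$ and the measures are fixed, and is non-Gaussian when the measures coincide. We prove finite-sample approximations that are uniform in $k$ and in the measures, at the fluctuation scale $(nk)^{-1/2}$. We show that $MOT$ is asymptotically Gaussian whenever $\min(k,n)\to\infty$, under the null hypothesis and all alternatives. No relation between $k$ and $n$ is required, and neither barycenters nor dual solutions need be unique. We use these results to calibrate the $MOT$ test for every growth rate of $k$ and to find its local power.

## 1 Introduction

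Given independent samples from probability measures $\mu_1,\dots,\mu_k$, the $k$-sample problem asks for a test of
$$H_0:\ \mu_1=\dots=\mu_k\qquad\text{against}\qquad H_a:\ \text{the }\mu_i\text{ are not all equal}.$$
Kravtsova [15] based such a test on the optimal value of a Multimarginal Optimal Transport program, and derived its asymptotic distribution on finite spaces. That theorem keeps $k$ fixed, and large $k$ is identified in [15] as a limitation. This paper removes the restriction.

**Organization of the paper:** The remainder of this section defines the statistic and compares our results with earlier work. Section 2 states the main theorem and the estimates behind it. Section 3 treats calibration and power, and Section 4 discusses what remains open. Appendix A contains the proofs.

### 1.1 Multimarginal Optimal Transport (MOT) with many samples

Let $\mathcal X\subset\mathbb R^d$ have $N\ge2$ points and convex hull $K$. For $\mu=(\mu_1,\dots,\mu_k)\in\mathcal P(\mathcal X)^k$, the value $MOT(\mu)$ is the minimum, over couplings of the $\mu_i$, of the expected cost
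$$c(x_1,\dots,x_k)=\frac1k\sum_i|x_i-\bar x|^2=\frac1{k^2}\sum_{i<j}|x_i-x_j|^2,\qquad \bar x=\frac1k\sum_ix_i.$$
It equals the optimal value of the barycenter problem [1]:
$$MOT(\mu)=\min_{\nu\in\mathcal P(K)}\frac1k\sum_{i=1}^kW_2^2(\mu_i,\nu).\tag{1}$$
The statistic is $MOT(\hat\mu)$, where $\hat\mu_i$ is the empirical measure of $n_i$ observations from $\mu_i$. Throughout, $n=\min_in_i\ge2$ and $k\geq2$.

### 1.2 Existing results on weak limits for Optimal Transport

For two measures, Sommerfeld and Munk [18] found the limit laws on finite spaces. Results for more general measures include [7, 13] and the recent null limits on the torus of Feng and Mordant [10].

For fixed $k$ and $\mu$, the main theorem of [15] identifies the limit of $\sqrt n(MOT(\hat\mu)-MOT(\mu))$ as the maximum of a Gaussian linear form over the dual solutions. The limit is non-Gaussian under $H_0$. Under $H_a$ it is shown to be Gaussian when a regularity condition forces the dual solution to be unique. Groppe et al. [11] obtain related limits for barycenter statistics, factorial designs and local alternatives, also with $k$ fixed. These two papers are the closest to ours.

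Other available results do not reach the scale $(nk)^{-1/2}$. The error bounds for barycenter values in [12, 17] have order $n^{-1/2}$. The central limit theorem for Fréchet variances of Dubey and Müller [9] concerns $k$ objects drawn from one fixed law with a unique Fréchet mean. In our setting the laws of the $\hat\mu_i$ vary with $i$ and degenerate as $n$ grows. Tests for many multinomial samples are developed in [4], using an explicit quadratic statistic.

### 1.3 Summary of contributions

*Approximation for all $k$:* We approximate $MOT(\hat\mu)$ by a function of Gaussian vectors, with an error bound uniform in $k$ and $\mu$. This contains the limit law of [15]. Under $H_0$, it shows that this law, once centered, remains valid for all $k$ (Theorem 2.1(a),(b)).

*Normality without uniqueness:* We prove a Berry–Esseen bound that vanishes as $\min(k,n)\to\infty$, uniformly over $H_0$ and $H_a$ (Theorem 2.1(c)). Neither $k\to\infty$ nor $n\to\infty$ can be dropped.

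*Centering at the true value:* For most alternatives the Gaussian limit can be centered at $MOT(\mu)$ when $k=o(n)$. This range cannot be enlarged in general (Theorem 2.1(d)).

*Testing:* A pooled bootstrap is valid for every growth rate of $k$. The resulting test detects perturbations of size $n^{-1/2}k^{-1/4}$, the best possible order in the local model of Section 3.2.

## 2 k-Sample inference on finite spaces for arbitrary $k$

### 2.1 Notation and preliminary definitions

We rescale $\mathcal X$ to have diameter one, and let $r$ be the smallest distance between two of its points. For $u,y\in\mathbb R^{\mathcal X}$ put $\operatorname{osc}u=\max u-\min u$ and $\|y\|=\frac12\sum_x|y(x)|$. If the entries of $y$ sum to zero, then $|\langle u,y\rangle|\le\operatorname{osc}(u)\|y\|$. We write $\operatorname{sd}$ for standard deviation and $W_1$ for the 1-Wasserstein distance between laws on $\mathbb R$. Constants $C$ depend only on $N$. Our rates are
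$$\delta_k=\Big(\frac{\log k}{k}\Big)^{1/(N+1)},\qquad\eta_n=\frac{\log n}{\sqrt n}.$$

The dual program maximizes $\sum_i\langle u_i,\mu_i\rangle$ subject to $\sum_iu_i(x_i)\le c(x_1,\dots,x_k)$. Let $\Phi^*$ be its set of solutions. Let $L_i$ be the space of vectors that sum to zero and vanish outside $\operatorname{supp}\mu_i$, and define
$$H_\mu(y)=\max_{u\in\Phi^*}\sum_i\langle u_i,y_i\rangle,\qquad y_i\in L_i.$$

Gaussian perturbations can leave the simplex, so we extend (1). Let $\mathbb A$ be the set of vectors in $\mathbb R^{\mathcal X}$ that sum to one. For $\xi\in\mathbb A$ and $\nu\in\mathcal P(K)$ put
$$W(\xi,\nu)=\max_{\operatorname{osc}u\le1}\Big\{\langle u,\xi\rangle+\int u^c\,d\nu\Big\},\qquad u^c(m)=\min_x\{|x-m|^2-u(x)\}.\tag{2}$$
By Kantorovich duality, $W(\xi,\nu)=W_2^2(\xi,\nu)$ for $\xi\in\mathcal P(\mathcal X)$. The function $W$ is continuous, jointly convex, and 1-Lipschitz in $\xi$ for $\|\cdot\|$. We define $MOT$ on $\mathbb A^k$ by using $W$ in (1).

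Let $\Sigma_i=\operatorname{diag}(\mu_i)-\mu_i\mu_i'$ and
$$\hat Y_i=\sqrt n(\hat\mu_i-\mu_i),\qquad G_i\sim\mathcal N\big(0,\tfrac n{n_i}\Sigma_i\big).$$
By Zhai [20, Theorem 1.1], a normalized sum of $m$ i.i.d. centered vectors in $\mathbb R^N$ of length at most $\beta$ is within $W_2$-distance $5\sqrt N\beta(1+\log m)/\sqrt m$ of the Gaussian law with the same covariance. We may therefore construct the pairs $(\hat Y_i,G_i)$ independently over $i$, with
$$\mathbb E\|\hat Y_i-G_i\|^2\le C\eta_n^2.\tag{3}$$
We fix this coupling. We also fix $C_0=C_0(N)$ bounding all $\mathbb E\|\hat Y_i\|^4$ and $\mathbb E\|G_i\|^4$.

### 2.2 Asymptotic distributions of $MOT$ under $H_0$ and $H_a$

Put
$$T=\sqrt{nk}\,\big(MOT(\hat\mu)-\mathbb E\,MOT(\hat\mu)\big).$$
The Efron–Stein inequality gives $\operatorname{Var}T\le C$. The following condition will give a matching lower bound. It allows the supports to differ and places no restriction on $\Phi^*$.

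**Condition (A).** No $\mu_i$ is a point mass, every positive entry of every $\mu_i$ is at least $p>0$, and $n_i\le\kappa n$ for all $i$.

Constants $C'$ depend only on $\mathcal X$, $p$ and $\kappa$.

**Theorem 2.1 (Distribution of $MOT$, uniformly in $k$).**

**(a)** *For all $k$, $\mu$ and sample sizes, $D=MOT(\hat\mu)-MOT(\mu+G/\sqrt n)$ satisfies*
$$\sqrt{nk}\,\operatorname{sd}(D)\le C\eta_n^{1/(4N+4)},\qquad\sqrt n\,|\mathbb ED|\le C\eta_n.\tag{4}$$

**(b)** *Suppose all $\mu_i$ equal a measure $\mu_0$ whose positive entries are at least $p$, and let $X_0=H_\mu(G)$. Then (4) also holds for $D=MOT(\hat\mu)-X_0/\sqrt n$, with a constant depending only on $\mathcal X$ and $p$.*

*If, moreover, $\mu_0$ is not a point mass and the sample sizes are equal, there is a convex Lipschitz function $f_0$, depending only on $\mathcal X$ and $\mu_0$, such that $\mathbb Ef_0(G_1)=0$, $\sigma_0^2:=\mathbb Ef_0(G_1)^2>0$, and*
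$$T=\frac1{\sqrt k}\sum_{i=1}^kf_0(G_i)+o_{L^2}(1)\xrightarrow{\text{in law}}\mathcal N(0,\sigma_0^2)\quad\text{as }\min(k,n)\to\infty.\tag{5}$$

**(c)** *For all $k$, $\mu$ and sample sizes,*
$$W_1\big(T,\mathcal N(0,\operatorname{Var}T)\big)\le C(\delta_k+\eta_n)^{1/4}.\tag{6}$$
*Under Condition (A), $\operatorname{Var}T\ge1/C'$ whenever $\min(k,n)\ge C'$, and*
$$\sup_x\big|\mathbb P(T\le x\operatorname{sd}(T))-\mathbb P(\mathcal N(0,1)\le x)\big|\le C'(\delta_k+\eta_n)^{1/6}.\tag{7}$$

**(d)** *Let $d\mu$ be the uniform probability measure on $\mathcal P(\mathcal X)^k$. For almost every $\mu$, the dual solution $u^*$ is unique up to additive constants. With $\sigma^2(\mu)=nk\sum_i{u_i^*}'\Sigma_iu_i^*/n_i$,*
$$\int W_1\Big(\sqrt{nk}\big(MOT(\hat\mu)-MOT(\mu)\big),\ \mathcal N(0,\sigma^2(\mu))\Big)\,d\mu\le C\sqrt{k/n}.$$
*For $N=2$ and equal sample sizes, the integral is at least $\frac1{18}\sqrt{k/n}$.*

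*Proof summary.* Details are in Appendix A. We compare the empirical barycenter with a deterministic barycenter of the Gaussian perturbations of the $\mu_i$.

- *Step 1.* A rounding property of dual solutions gives a uniform law of large numbers at the scale $n^{-1/2}$, however large $n$ is relative to $k$. Hence the empirical barycenter nearly minimizes the expected objective (Lemma 2.4).
- *Step 2.* Joint convexity of $W$ forces all near-minimizers to have nearly the same cost functions, up to constants. The minimizers themselves need not be close (Lemma 2.5).
- *Step 3.* The Efron–Stein inequality then reduces $MOT$ to a sum of $k$ independent terms (Proposition 2.6).

**Remark 2.2 (Relation to [15]).** Fix $k$ and $\mu$. By linear programming sensitivity, $MOT(\mu+G/\sqrt n)=MOT(\mu)+H_\mu(G)/\sqrt n$ with probability tending to one. Thus (a) recovers the limit law of [15], up to a deterministic change of normalization, and $X_0$ is the null variable of that paper. By (b), its mean is also accurate at the scale $(nk)^{-1/2}$ when $k=o(n/\log^2n)$.

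**Remark 2.3 (Centering).** We have $MOT(\hat\mu)\ge r^2k^{-2}\sum_{i<j}\|\hat\mu_i-\hat\mu_j\|$. Under $H_0$ and Condition (A), the bias therefore has order $n^{-1/2}$ for every $k$. So $MOT(\mu)$ cannot replace the expectation in (c).

The non-Gaussian null limit of [15] shows that (c) needs $k\to\infty$. It also needs $n\to\infty$.

**Example 1 (A non-Gaussian limit with $n$ fixed).** Let all $\mu_i$ be uniform on the vertices of an equilateral triangle of side one centered at the origin, and let $n_i=2$. Write $\hat\mu_i=\frac12(\delta_{m_i+d_i}+\delta_{m_i-d_i})$, and let $q_j$ be the fraction of samples spanning side $j$. A multicoupling amounts to a choice of random signs with mean zero, so
$$MOT(\hat\mu)=\tfrac13-|\bar m|^2-\max_{s\in\{\pm1\}^k}\Big|\frac1k\sum_is_id_i\Big|^2.$$
The maximum equals $\frac14\big(\sum_jq_j^2+\sum_{j<l}q_jq_l-2\min_{j<l}q_jq_l\big)$. Also $|\bar m|^2=O_P(1/k)$, and $(\sqrt k(q_j-\frac29))_{j\le3}$ tends to a nondegenerate exchangeable Gaussian vector $Z$. Hence
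$$\sqrt k\Big(MOT(\hat\mu)-\frac{23}{81}\Big)\xrightarrow{\text{in law}}-\frac19\Big(4\bar Z+\max_j(Z_j-\bar Z)\Big).$$
The two terms are independent, and the second is nonnegative and nonconstant. By Cramér's decomposition theorem, the limit is not Gaussian.

### 2.3 Main estimates

The first lemma rests on the proximity principle of discrete convex analysis [14, 16]. We prove the version needed and use it to bound a Rademacher average.

**Lemma 2.4 (Rademacher bound for increments).** *For $\xi_i,\xi_i'\in\mathbb A$, real numbers $\beta_i$, and independent fair signs $\varepsilon_i$,*
$$\mathbb E\sup_{\nu\in\mathcal P(K)}\Big|\sum_{i=1}^k\varepsilon_i\beta_i\big(W(\xi_i,\nu)-W(\xi_i',\nu)\big)\Big|\le C\delta_k\Big(k\sum_i\beta_i^2\|\xi_i-\xi_i'\|^2\Big)^{1/2}.$$

The next lemma plays the role of a Bernstein condition in empirical minimization [2]. It is an elementary relative of the strong convexity estimates in [5, 8]. Those require measures with densities, whereas here the density comes from the sampling noise.

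**Lemma 2.5 (Convex functions of a Gaussian vector).** *Let $Z$ be standard Gaussian in $\mathbb R^N$, and let $\varphi_0,\varphi_1,\varphi$ be convex and $\ell$-Lipschitz.*

*(i) Suppose $2\varphi(z)\le\varphi_0(z+w)+\varphi_1(z-w)$ for all $z,w$, and put $\Gamma=\mathbb E(\varphi_0+\varphi_1-2\varphi)(Z)$. Then $\operatorname{Var}\big((\varphi_1-\varphi_0)(Z)\big)\le6N\ell^{3/2}\sqrt\Gamma$.*

*(ii) $\mathbb E|\nabla\varphi(Z)|^2\le6N\ell\operatorname{sd}(\varphi(Z))$.*

For $t>0$ and $y_i\in L_i$ define
$$f_{i,\nu}(y_i)=\frac{W(\mu_i+ty_i,\nu)}t,\qquad F_t(y)=\min_\nu\sum_if_{i,\nu}(y_i)=\frac kt\,MOT(\mu+ty).$$
Each $f_{i,\nu}$ is convex and 1-Lipschitz. Let $\nu^*$ be any minimizer over $\mathcal P(K)$ of
$$R(\nu)=\frac1k\sum_i\mathbb Ef_{i,\nu}(G_i),$$
and put $f_i=f_{i,\nu^*}$. Call $Y=(Y_1,\dots,Y_k)$ *$\eta$-close to $G$* if the pairs $(Y_i,G_i)$ are independent over $i$, $Y_i\in L_i$, $\mathbb E\|Y_i\|^4\le C_0$, and $\mathbb E\|Y_i-G_i\|^2\le\eta^2$.

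The use of the Efron–Stein inequality to linearize a transport cost is due to del Barrio and Loubes [7], who rely on uniqueness of potentials. We apply it to whole samples, and the two lemmas above replace uniqueness.

**Proposition 2.6 (Reduction to a sum).** *For every $t>0$ and every $Y$ that is $\eta$-close to $G$,*
$$\operatorname{Var}\Big(F_t(Y)-\sum_if_i(G_i)\Big)\le Ck(\delta_k+\eta)^{1/2}.$$

**Lemma 2.7 (Nondegeneracy).** *Under Condition (A), $k^{-1}\sum_i\operatorname{Var}f_i(G_i)\ge1/C'$ for all $k$ and $t$.*

**Lemma 2.8 (Exact expansion near $H_0$).** *Let $\mu$ be as in Theorem 2.1(b), and let $\theta=pr^2/(25N)$. For every $k$, if $y_i\in L_i$ and $\max_i\|y_i\|\le\theta$, then $MOT(\mu+y)=H_\mu(y)$.*

## 3 Sampling from the null distribution, and power

Fix $\mu_0\in\mathcal P(\mathcal X)$ that is not a point mass. Define $L_0$ and $\Sigma_0$ from $\mu_0$ as in Section 2.1.

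### 3.1 Pooled bootstrap

For large $k$, the null mean is of order $\sqrt k$ standard deviations, so a cut-off must reproduce it accurately. Pooling, which is suggested for fixed $k$ in [11, Remark 3.2], achieves this.

**Pseudocode 1 (Pooled bootstrap test).** Given $\hat\mu$ and $\alpha\in(0,1)$:

1. Form $\bar\mu=\sum_in_i\hat\mu_i/n_+$, where $n_+=\sum_in_i$.
2. Independently for each $i$, let $\hat\mu_i^*$ be the empirical measure of $n_i$ draws from $\bar\mu$.
3. Reject $H_0$ if $MOT(\hat\mu)$ exceeds the conditional $(1-\alpha)$-quantile of $MOT(\hat\mu^*)$.

Let $J_q$ be the distribution function of $MOT(\hat\mu)$ when all samples come from $q$.

**Proposition 3.1 (Validity for every $k$).** *Suppose all $\mu_i=\mu_0$, $n_i\le\kappa n$ and $n\to\infty$, with $k=k_n\ge2$ arbitrary. Then $\sup_x|J_{\bar\mu}(x)-J_{\mu_0}(x)|\to0$ in probability, and the rejection probability tends to $\alpha$.*

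### 3.2 Local power

**Proposition 3.2 (Power at the detection scale).** *Let all $n_i=n$ and $\min(k,n)\to\infty$. For $h\in L_0$, let $\mu_i=\mu_0+\varepsilon_in^{-1/2}k^{-1/4}h$ with independent fair signs $\varepsilon_i$. The rejection probability, averaged over the signs, tends to*
$$\mathbb P\big(\mathcal N(0,1)>z_{1-\alpha}-b(h)/\sigma_0\big),\qquad b(h)=\frac12\frac{d^2}{ds^2}\Big|_{s=0}\mathbb Ef_0(G_1+sh),$$
*where $z_{1-\alpha}$ is the standard normal quantile. The quadratic form $b$ is positive definite on $L_0$. If $h$ is replaced by a sequence tending to zero, the difference between the power and the size of any test tends to zero.*

## 4 Discussion and Conclusions

### 4.1 Summary of results

For bounded $k$, the fluctuations of $MOT$ follow the random linear program of [15]. When $k$ and $n$ both grow, they become Gaussian, whatever the structure of the dual solutions. One approximation covers both regimes, and one bootstrap test is valid in both.

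### 4.2 Limitations and future directions

*Rates:* Our exponents deteriorate with $N$, and we do not claim that those in (4), (6) and (7) are optimal.

*Other costs and supports:* The proofs of (a) and (6) use only that $K$ is a compact metric space and that the cost on $\mathcal X\times K$ is continuous with values in $[0,1]$. They therefore also cover the equally weighted barycenter statistic of [11]. Finiteness of $\mathcal X$ is essential to our proof of Lemma 2.4, and infinite supports remain open.

*Confidence regions:* Part (d) is an average over $\mu$. Confidence regions of width $(nk)^{-1/2}$ for every $\mu$ would require control of the bias, which we do not provide.

## Appendix A: Proofs omitted in the main text

We use symmetrization, contraction, the Efron–Stein and Gaussian Poincaré inequalities, and the maximal inequality for finitely many Rademacher sums in their standard forms [3]. We also use the following bound [6]: for independent centered variables $A_j$ with total variance $v^2>0$,
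$$W_1\Big(\sum_jA_j,\ \mathcal N(0,v^2)\Big)\le Cv^{-2}\sum_j\mathbb E|A_j|^3.\tag{8}$$

### A.1 Proof of Lemma 2.4

Let $\delta=\delta_k<1$, $U=\{u:\operatorname{osc}u\le1\}$ and $U_\delta=U\cap\delta\mathbb Z^{\mathcal X}$. Let $O(u)$ be the objective in (2). It is unchanged when a constant is added to $u$.

*Rounding.* We claim that if $v$ maximizes $O$ over $U_\delta$, then some maximizer $u$ over $U$ has $\operatorname{osc}(u-v)\le N\delta$. Choose a maximizer $u$ with $\operatorname{osc}(u-v)$ minimal, and suppose the bound fails. The ordered entries of $u-v$ then have a gap larger than $\delta$. So there is a nonempty proper subset $S$ of $\mathcal X$ with
$$u(x)-u(y)>v(x)-v(y)+\delta\qquad(x\in S,\ y\notin S).\tag{9}$$
Put $v'=v+\delta1_S$ and $u'=u-\delta1_S$. Every difference of two entries of $u'$ or $v'$ lies between the corresponding differences for $u$ and $v$. Thus $u'\in U$ and $v'\in U_\delta$.

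If $x\in S$ and $y\notin S$, then (9) gives $v'(x)+u'(y)\le u(x)+v(y)$. For all other pairs, $v'(x)+u'(y)\le v(x)+u(y)$. Hence $(v')^c+(u')^c\ge v^c+u^c$, and so
$$O(v')+O(u')\ge O(v)+O(u).$$
Since $O(v')\le O(v)$, the vector $u'$ is a maximizer over $U$. But $\operatorname{osc}(u'-v)=\operatorname{osc}(u-v)-\delta$, a contradiction.

*Counting.* Modulo constants, $U_\delta$ has $M\le(3/\delta)^{N-1}$ elements. Fix ordered representatives, and let $v_\nu(\xi)$ be the first one maximizing $O$. For $k$ given points $\xi$, the list of their values $v_\nu(\xi)$ is determined by the signs of $k\binom M2$ affine functions of $(\int v^c\,d\nu)_v\in\mathbb R^M$. A family of $a$ affine functions on $\mathbb R^M$ has at most $\sum_{j\le M}2^j\binom aj\le(2a+1)^M$ sign patterns, zeros included. So at most $(kM^2)^M$ lists occur, and
$$\log\big(2(kM^2)^M\big)\le C\delta^{1-N}\log k=Ck\delta^2.\tag{10}$$

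*Conclusion.* Put $z_i=\xi_i-\xi_i'$. Maximizers in (2) are subgradients of $W(\cdot,\nu)$. Integrating along a segment and using the rounding claim gives
$$\Big|W(\xi_i,\nu)-W(\xi_i',\nu)-\int_0^1\langle v_\nu(\xi_i'+sz_i),z_i\rangle\,ds\Big|\le N\delta\|z_i\|.$$
These errors contribute at most $N\delta(k\sum_i\beta_i^2\|z_i\|^2)^{1/2}$. For each $s$, the maximal inequality and (10) give
$$\mathbb E\sup_\nu\Big|\sum_i\varepsilon_i\beta_i\langle v_\nu(\xi_i'+sz_i),z_i\rangle\Big|\le C\Big(k\delta^2\sum_i\beta_i^2\|z_i\|^2\Big)^{1/2}.$$
Integrating over $s$ completes the proof. ∎

### A.2 Proof of Lemma 2.5

(i) Put $h=\varphi_1-\varphi_0$ and $\Delta_wg(z)=g(z+w)+g(z-w)-2g(z)$. For convex $g$ and almost every $z$,
$$g(z+w)-g(z)\le\langle\nabla g(z),w\rangle+\Delta_wg(z).$$
The hypothesis therefore implies
$$\langle\nabla h,w\rangle\le(\varphi_0+\varphi_1-2\varphi)+\Delta_w\varphi_0+\Delta_w\varphi_1.$$
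Take $w=\pm\tau e_j$, where $e_j$ is a coordinate vector. The right side is the same for both signs. For $\ell$-Lipschitz $g$, the second derivative of $s\mapsto\mathbb Eg(Z+se_j)$ is $\mathbb E[Z_j\partial_jg(Z+se_j)]\le\ell$. Thus $\mathbb E\Delta_wg(Z)\le\ell\tau^2$, and
$$\mathbb E|\partial_jh(Z)|\le\inf_{\tau>0}(\Gamma/\tau+2\ell\tau)=\sqrt{8\ell\Gamma}.$$
The claim follows from $\operatorname{Var}h(Z)\le\mathbb E|\nabla h(Z)|^2\le2\ell\sum_j\mathbb E|\partial_jh(Z)|$.

(ii) We may assume $\mathbb E\varphi(Z)=0$. Convexity gives
$$|\partial_j\varphi(z)|\le|\varphi(z+e_j)|+|\varphi(z-e_j)|+2|\varphi(z)|.$$
A change of density and the Cauchy–Schwarz inequality give $\mathbb E|\varphi(Z\pm e_j)|\le\sqrt e\operatorname{sd}(\varphi(Z))$. So $\mathbb E|\partial_j\varphi(Z)|\le6\operatorname{sd}(\varphi(Z))$. Now use $|\nabla\varphi|^2\le\ell\sum_j|\partial_j\varphi|$. ∎

### A.3 Proof of Proposition 2.6

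The variance is at most $Ck$ by the Efron–Stein inequality, so we may assume $\eta\le1$. Let $\hat\nu$ be a measurable minimizer in $F_t(Y)$. Let $Y'$ be an independent copy of $Y$, and put
$$b_i=\|Y_i-Y_i'\|,\qquad h_{i,\nu}=f_{i,\nu}-f_i,\qquad\mathcal E(\nu)=R(\nu)-R(\nu^*).$$

*Step 1 (Excess risk).* Optimality of $\hat\nu$ gives $k\mathcal E(\hat\nu)\le2\sup_\nu|\sum_if_{i,\nu}(Y_i)-kR(\nu)|$. Also $|\mathbb Ef_{i,\nu}(Y_i)-\mathbb Ef_{i,\nu}(G_i)|\le\eta$. By symmetrization and Lemma 2.4 with $\beta_i=1/t$,
$$\mathbb E\,\mathcal E(\hat\nu)\le2\eta+\frac2k\,\mathbb E\sup_\nu\Big|\sum_i\varepsilon_i\big(f_{i,\nu}(Y_i)-f_{i,\nu}(Y_i')\big)\Big|\le C(\eta+\delta_k).\tag{11}$$

*Step 2 (Excess risk controls variance).* In law, $G_i=B_iZ$ with $B_i=(n\Sigma_i/n_i)^{1/2}$. Fix $\nu$ and let $\tilde\nu=(\nu+\nu^*)/2$. By joint convexity of $W$, Lemma 2.5(i) applies with $\ell=\sqrt N$ to
$$\varphi_0=f_i\circ B_i,\qquad\varphi_1=f_{i,\nu}\circ B_i,\qquad\varphi=f_{i,\tilde\nu}\circ B_i.$$
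The corresponding numbers $\Gamma_i\geq0$ satisfy
$$\frac1k\sum_i\Gamma_i=R(\nu)+R(\nu^*)-2R(\tilde\nu)\le\mathcal E(\nu).$$
By the Cauchy–Schwarz inequality, $\sum_i\operatorname{Var}h_{i,\nu}(G_i)\le Ck\sqrt{\mathcal E(\nu)}$. Since $h_{i,\nu}$ is 2-Lipschitz, the deterministic function $V(\nu)=2\sum_i\operatorname{Var}h_{i,\nu}(Y_i)$ obeys
$$V(\nu)\le Ck\big(\sqrt{\mathcal E(\nu)}+\eta^2\big).\tag{12}$$

*Step 3 (Efron–Stein).* Let
$$\Delta=F_t(Y)-\sum_if_i(Y_i)=\min_\nu\sum_ih_{i,\nu}(Y_i),\qquad D_i(\nu)=h_{i,\nu}(Y_i')-h_{i,\nu}(Y_i).$$
Replacing $Y_i$ by $Y_i'$ increases $\Delta$ by at most $D_i(\hat\nu)$. The one-sided Efron–Stein inequality gives
$$\operatorname{Var}\Delta\le\mathbb E\sum_iD_i(\hat\nu)^2\le\mathbb EV(\hat\nu)+\mathbb E\sup_\nu\Big(\sum_iD_i(\nu)^2-V(\nu)\Big).$$
By (11), (12) and Jensen's inequality, the first term is at most $Ck(\delta_k+\eta)^{1/2}$.

For the second term, note that $V(\nu)=\sum_i\mathbb ED_i(\nu)^2$ for fixed $\nu$, and that $|D_i(\nu)|\le2b_i$. Given $Y,Y'$, the square $D_i(\nu)^2$ is thus a $4b_i$-Lipschitz function of $f_{i,\nu}(Y_i')-f_{i,\nu}(Y_i)$. Symmetrization, contraction and Lemma 2.4 with $\beta_i=b_i/t$ bound the second term by
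$$8\,\mathbb E\sup_\nu\sum_i\varepsilon_ib_i\big(f_{i,\nu}(Y_i')-f_{i,\nu}(Y_i)\big)\le C\delta_k\,\mathbb E\Big(k\sum_ib_i^4\Big)^{1/2}\le Ck\delta_k.$$
Finally, $\operatorname{Var}\sum_i(f_i(Y_i)-f_i(G_i))\le k\eta^2$ by independence. ∎

### A.4 Proof of Lemma 2.7

Let $S_i=\operatorname{supp}\mu_i$. For $\xi$ supported in $S_i$, we may compute (2) with $S_i$ in place of $\mathcal X$. Indeed, restricting $u$ to $S_i$ can only increase $u^c$. Conversely, extending $u$ from $S_i$ by the value $\max_{S_i}u-1$ leaves $u^c$ unchanged on $K$.

Let $u_i\in\mathbb R^{S_i}$ be a maximizer for $(\mu_i+tG_i,\nu^*)$, normalized by $\max u_i=0$. The vector $G_i$ has a density on $L_i$, so $f_i$ is almost surely differentiable at $G_i$. Hence $u_i$ is almost surely unique and represents this derivative.

*First-order condition.* Put $\Psi(m)=k^{-1}\sum_i\mathbb Eu_i^c(m)$ for $m\in\mathbb R^d$. For $m\in K$, differentiate $R$ at $\nu^*$ toward the point mass at $m$. Danskin's theorem and dominated convergence give $\Psi(m)\ge\int\Psi\,d\nu^*$. So every point of $\operatorname{supp}\nu^*$ minimizes $\Psi$ over $K$. It also minimizes $\Psi$ over $\mathbb R^d$, since projection onto $K$ increases no distance to a point of $\mathcal X$.

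*The potentials are often nonconstant.* Choose a set $S$ that equals $S_i$ for at least $2^{-N}k$ indices. Put
$$\omega=\frac{r^22^{-N}}{24},\qquad\beta=\frac1k\sum_{i:S_i=S}\mathbb P(\operatorname{osc}u_i\le\omega).$$
We claim that $\beta\le2^{-N-1}$. Call $x\in S$ *almost nearest* to $m$ if $|x-m|^2\le\min_{y\in S}|y-m|^2+2\omega$.

Suppose first that every $m\in\operatorname{supp}\nu^*$ has only one almost nearest point. Then $u\mapsto\int u^c\,d\nu^*$ is affine on $\{u\in\mathbb R^S:\operatorname{osc}u\le2\omega\}$, say with gradient $-q$. A maximizer with $\operatorname{osc}u_i\le\omega$ is interior to this set, which forces $\mu_i+tG_i=q$. This has probability zero because $|S|\ge2$. So $\beta=0$.

Otherwise, some $m\in\operatorname{supp}\nu^*$ has two almost nearest points $x\ne y$. For all $i$ and $z\in\mathbb R^d$,
$$u_i^c(m+z)+u_i^c(m-z)-2u_i^c(m)\le2|z|^2.$$
If $S_i=S$ and $\operatorname{osc}u_i\le\omega$, both $x$ and $y$ attain the minimum defining $u_i^c(m)$ to within $3\omega$. Using $x$ at $m+z$ and $y$ at $m-z$, we may then replace the bound by $2|z|^2-2\langle z,x-y\rangle+6\omega$. Since $m$ minimizes $\Psi$, averaging gives
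$$0\le2|z|^2-2\beta\langle z,x-y\rangle+6\beta\omega.$$
The choice $z=\beta(x-y)/2$ yields $\beta\le12\omega/r^2=2^{-N-1}$, proving the claim.

*Conclusion.* For $\varphi_i=f_i\circ B_i$, with $B_i$ as in A.3,
$$|\nabla\varphi_i(Z)|^2=\frac n{n_i}\operatorname{Var}_{\mu_i}(u_i)\ge\frac p{2\kappa}(\operatorname{osc}u_i)^2.$$
The claim gives $k^{-1}\sum_i\mathbb E|\nabla\varphi_i(Z)|^2\ge2^{-N-2}p\omega^2/\kappa$. Lemma 2.5(ii) and the Cauchy–Schwarz inequality finish the proof. ∎

### A.5 Proof of Lemma 2.8

Since $\theta\le p$, each $\xi_i=\mu_0+y_i$ is a probability vector. Let $\pi$ and $u$ be primal and dual solutions for $\xi$. We show that $\pi(x,\dots,x)>0$ for each $x\in\operatorname{supp}\mu_0$.

Take $(x_1,\dots,x_k)\in\operatorname{supp}\pi$, with mean $\bar x$. Its dual constraint is tight. Replacing $x_i$ by $z\ne x_i$ changes the mean, so the new cost is strictly smaller than the average squared distance to $\bar x$. Comparing the two constraints gives
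$$k\big(u_i(z)-u_i(x_i)\big)<|z-\bar x|^2-|x_i-\bar x|^2.$$
If $x_i=x$ and $x_j=z\ne x$, applying this to both indices yields
$$u_i(z)-u_i(x)<u_j(z)-u_j(x).$$
For each $z\ne x$, choose an index $i(z)$ maximizing $u_i(z)-u_i(x)$. It follows that a tuple in $\operatorname{supp}\pi$ equals $(x,\dots,x)$ as soon as $x_{i(z)}=x$ for all $z\neq x$. This condition involves at most $N-1$ coordinates, whatever $k$ is.

Let $\nu$ be the law of $\bar x$ under $\pi$. By (1), $\int|x_i-\bar x|^2d\pi=W_2^2(\xi_i,\nu)$ for every $i$. These numbers have average $MOT(\xi)\le\theta$, so one of them is at most $\theta$. Since $W_2^2(\xi_i,\xi_j)\le2\theta$, the triangle inequality shows that all are at most $6\theta$. Hence $\pi(x_i\ne x_1)\le24\theta/r^2$ for every $i$, and
$$\pi(x,\dots,x)\ge p-\theta-24(N-1)\theta/r^2>0.$$
Complementary slackness gives $\sum_iu_i=0$ on $\operatorname{supp}\mu_0$, so $u\in\Phi^*$. Therefore $MOT(\xi)=\sum_i\langle u_i,y_i\rangle\le H_\mu(y)$. The reverse inequality is weak duality. ∎

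### A.6 Details on the proof of Theorem 2.1

Take $t=n^{-1/2}$, so that $T=k^{-1/2}(F_t(\hat Y)-\mathbb EF_t(\hat Y))$.

**(a)** Let $Y$ be $a\eta_n$-close to $G$, and let $s>0$. The Lipschitz property gives
$$\|F_s(Y)-F_s(G)\|_{L^2}\le ka\eta_n.\tag{13}$$
Combining this with Proposition 2.6, applied to both $Y$ and $G$, we obtain
$$\frac1k\operatorname{Var}\big(F_s(Y)-F_s(G)\big)\le C_a\min\{k\eta_n^2,\ (\delta_k+\eta_n)^{1/2}\}\le C_a\eta_n^{1/(2N+2)},\tag{14}$$
with constants $C_a$ depending only on $N$ and $a$. For the last inequality, use the first entry of the minimum when $k\le\sqrt n$. When $k>\sqrt n$, use $\delta_k\le C\eta_n^{1/(N+1)}$. By (3) we may take $Y=\hat Y$ and $s=t$, which proves (4).

**(b)** Put $\tilde Y_i=\hat Y_i1\{t\|\hat Y_i\|\le\theta\}$. Then $\mathbb E\|\tilde Y_i-\hat Y_i\|^2\le C_0/(\theta^2n)$, so $\tilde Y$ is $a\eta_n$-close to $G$ with $a=a(\mathcal X,p)$. Lemma 2.8 gives $F_s(\tilde Y)=F_t(\tilde Y)$ for $0<s\le t$. Hence
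$$F_t(\hat Y)-F_s(G)=[F_t(\hat Y)-F_t(G)]+[F_t(G)-F_t(\tilde Y)]+[F_s(\tilde Y)-F_s(G)].$$
Each bracket satisfies (13) and (14). As $s\downarrow0$, Lemma 2.8 gives $F_s(G)\to kX_0$ pointwise. The convergence also holds in $L^2$, since $|F_s(G)|\le\sum_i\|G_i\|$. This proves the first assertion.

With equal sample sizes, the $G_i$ are i.i.d. with a law independent of $n$, and $R$ does not depend on $k$. We can thus take $f_i=f^{(n)}$ for all $i$ and $k$. Proposition 2.6 and the first assertion give
$$\limsup_{k\to\infty}\operatorname{Var}\Big(\sqrt kX_0-\frac1{\sqrt k}\sum_if^{(n)}(G_i)\Big)\le C'\eta_n^{1/(2N+2)}.$$
Comparing two values $n,n'$ and using independence,
$$\operatorname{Var}\big(f^{(n)}(G_1)-f^{(n')}(G_1)\big)\le C'\big(\eta_n^{1/(2N+2)}+\eta_{n'}^{1/(2N+2)}\big).$$
So $f^{(n)}-\mathbb Ef^{(n)}(G_1)$ converges in $L^2$ of the law of $G_1$. These functions are convex and 1-Lipschitz, so they converge locally uniformly to a function $f_0$ with the same properties. Lemma 2.7 gives $\sigma_0>0$, and Proposition 2.6 gives (5).

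**(c)** Put $\zeta=\delta_k+\eta_n$ and
$$T^\circ=\frac1{\sqrt k}\sum_i\big(f_i(G_i)-\mathbb Ef_i(G_i)\big),\qquad v^2=\operatorname{Var}T^\circ.$$
Proposition 2.6 gives
$$|\operatorname{sd}(T)-v|\le\|T-T^\circ\|_{L^2}\le C\zeta^{1/4}.\tag{15}$$
The centered variables $f_i(G_i)$ have third absolute moments at most $C$. By (8) and the trivial bound $2v$,
$$W_1(T^\circ,\mathcal N(0,v^2))\le\min\{2v,\ Cv^{-2}k^{-1/2}\}\le Ck^{-1/6}\le C\zeta^{1/4}.$$
Together with (15), this proves (6).

Under Condition (A), Lemma 2.7 bounds $v$ below. When $\zeta$ is small, (15) bounds $\operatorname{sd}(T)$ below and gives $\|T/\operatorname{sd}(T)-T^\circ/v\|_{L^2}\le C'\zeta^{1/4}$. By Chebyshev's inequality, these two variables differ by more than $\zeta^{1/6}$ with probability at most $C'\zeta^{1/6}$. The classical Berry–Esseen theorem for $T^\circ/v$ now gives (7). When $\zeta$ is not small, (7) holds after increasing $C'$.

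**(d)** The convex function $MOT$ is differentiable at almost every interior point $\mu$. At such a point, each dual solution represents the derivative, so it is unique up to constants. The Lipschitz property gives $\operatorname{osc}u_i^*\le1/k$. Write
$$MOT(\hat\mu)-MOT(\mu)=\sum_i\langle u_i^*,\hat\mu_i-\mu_i\rangle+B,\qquad B\ge0.$$
After multiplication by $\sqrt{nk}$, the linear term is a sum of independent centered variables bounded by $(nk)^{-1/2}$. By (8), its law is within $W_1$-distance $C(nk)^{-1/2}$ of $\mathcal N(0,\sigma^2(\mu))$.

Now let $\mu$ be uniformly distributed, and take expectations over both $\mu$ and the data. The posterior mean of $\mu_i$ is $\tilde\mu_i=(n_i\hat\mu_i+\mathbf 1)/(n_i+N)$, and $\|\tilde\mu_i-\hat\mu_i\|\le N/n$. Conditional Jensen's inequality gives $\mathbb E\,MOT(\tilde\mu)\le\mathbb E\,MOT(\mu)$. Thus
$$\mathbb EB=\mathbb E\,MOT(\hat\mu)-\mathbb E\,MOT(\mu)\le N/n,$$
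which proves the upper bound.

For $N=2$, the monotone coupling gives $MOT(\xi)=k^{-2}\sum_{i<j}|\xi_i(x)-\xi_j(x)|$ for either point $x$. Under the uniform prior, the $\hat\mu_i(x)$ are independent and uniform on $\{0,1/n,\dots,1\}$. Their mean absolute difference is $\frac13+\frac1{3(n+1)}$, compared with $\frac13$ for the $\mu_i(x)$. Hence
$$\mathbb EB=\frac{k-1}{6k(n+1)}\ge\frac1{18n}.$$
The lower bound follows because $W_1$ dominates the difference of means. ∎

### A.7 Proof of Proposition 3.1

By passing to subsequences, it suffices to treat two cases. In each, $T$ converges to a law $\mathcal L$ without atoms.

- If $k\to\infty$ and $\operatorname{Var}T$ converges, this follows from Theorem 2.1(c).
- If $k$ is constant and the ratios $n/n_i$ converge, use Theorem 2.1(b). The function $H_\mu$ is positively homogeneous, and by Lemma 2.8 it is positive unless all its arguments coincide. Polar coordinates then show that $H_\mu(G)$ has no atoms for the limiting Gaussian vector $G$.

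Put
$$V_n=\sqrt{n_+}(\bar\mu-\mu_0)=\sum_i\frac{n_i\hat Y_i}{\sqrt{nn_+}},\qquad V=\sum_i\frac{n_iG_i}{\sqrt{nn_+}}\sim\mathcal N(0,\Sigma_0).$$
By (3) and independence, $\mathbb E|V_n-V|^2\le C\kappa\eta_n^2$. The covariance of $G_i$ with $V$ is $\sqrt{n/n_+}\,\Sigma_0$ for every $i$, so $V$ is independent of the differences $G_i-G_j$. Every $u\in\Phi^*$ has $\sum_iu_i=0$ on $\operatorname{supp}\mu_0$, so $X_0$ depends only on these differences. Theorem 2.1(b) now gives
$$(T,V_n)\xrightarrow{\text{in law}}\mathcal L\otimes\mathcal N(0,\Sigma_0).$$

Let $h_n\to h$ in $L_0$ and $q_n=\mu_0+h_n/\sqrt{n_+}$. The log-likelihood ratio for sampling from $q_n$ rather than $\mu_0$ is
$$\langle h/\mu_0,V_n\rangle-\tfrac12\langle h/\mu_0,h\rangle+o_P(1),$$
with ratios taken on $\operatorname{supp}\mu_0$. It is asymptotically independent of $T$. By Le Cam's third lemma [19, Theorem 6.6], the statistic $T$, still centered at its mean under $\mu_0$, has limit $\mathcal L$ under $q_n$ as well.

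Since $\mathcal L$ has no atoms, $\sup_x|J_{q_n}(x)-J_{\mu_0}(x)|\to0$. By compactness this holds uniformly over bounded $h_n$, and tightness of $V_n$ proves the first claim. The second follows because $J_{\mu_0}(MOT(\hat\mu))$ tends in law to the uniform distribution and the largest jump of $J_{\mu_0}$ tends to zero. ∎

### A.8 Proof of Proposition 3.2

Put $\psi=h/\mu_0$ on $\operatorname{supp}\mu_0$, $I=\langle\psi,h\rangle$ and $\tau=n^{-1/2}k^{-1/4}$. All expectations are under $H_0$. For the observations $X_{i1},\dots,X_{in}$ in sample $i$, the likelihood ratio is
$$\Lambda_i=\frac12\sum_\pm\prod_{a=1}^n\big(1\pm\tau\psi(X_{ia})\big)=1+\sum_{j\ge2\text{ even}}\tau^je_{ij},$$
where $e_{ij}$ is the $j$th elementary symmetric polynomial in the $\psi(X_{ia})$. The terms are orthogonal, and $\mathbb E(\tau^je_{ij})^2\le(I/\sqrt k)^j/j!$. So the $\chi^2$-divergence of the joint law from the null law is at most
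$$\cosh(I/\sqrt k)^k-1\le e^{I^2/2}-1.$$
This proves the last assertion.

For fixed $h$, the same expansion gives
$$\sqrt k(\Lambda_i-1)=\frac12\Big(\langle\psi,\hat Y_i\rangle^2-\frac1n\sum_a\psi(X_{ia})^2\Big)+O_{L^2}(k^{-1/2}).$$
By (3) and boundedness of the eighth moments of $\hat Y_i$, this equals $Q(G_i)+o_{L^2}(1)$, where $Q(y)=\frac12(\langle\psi,y\rangle^2-I)$. The errors are centered and i.i.d. over $i$. Expanding the logarithm therefore gives
$$\sum_i\log\Lambda_i=\frac1{\sqrt k}\sum_iQ(G_i)-\frac12\mathbb EQ(G_1)^2+o_P(1).$$

The density of $G_1+sh$ relative to $G_1$ is $\exp(s\langle\psi,y\rangle-s^2I/2)$. Hence $b(h)=\mathbb E[f_0(G_1)Q(G_1)]$, which is a quadratic form in $h$. By (5) and Le Cam's third lemma, $T$, centered at its null mean, tends to $\mathcal N(b(h),\sigma_0^2)$ under the alternative. On this scale the bootstrap cut-off tends in probability to $\sigma_0z_{1-\alpha}$, by Proposition 3.1 and contiguity. This proves the power formula.

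It remains to show that $b(h)>0$ for $h\ne0$. For fixed $y\in L_0$ and small $t=n^{-1/2}$,
$$r^2t\|y\|\le W_2^2(\mu_0+ty,\mu_0)\le2tf^{(n)}(y)+2tf^{(n)}(0).$$
Jensen's inequality and the choice $\nu=\mu_0$ in $R$ give $f^{(n)}(0)\le\mathbb Ef^{(n)}(G_1)\le\mathbb E\|G_1\|$. Passing to the limit,
$$f_0(y)\ge\tfrac12r^2\|y\|-2\mathbb E\|G_1\|.$$
Thus $f_0$ is not affine along any line, and its second distributional derivative in direction $h$ is a nonzero nonnegative measure. The number $2b(h)$ is the integral of a strictly positive Gaussian density against this measure, so $b(h)>0$. ∎
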